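# Efficient estimation and sharp recovery of multiple networks in overlapping latent subgroups

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* primary 62H12; secondary 62H30.

*Keywords:* Asymptotic efficiency; Gaussian graphical models; Heterogeneity analysis; High-dimensional inference.

**Abstract.** Mixtures of Gaussian graphical models describe populations whose networks vary across unobserved subgroups. Qin, Hu, Ma and Wu (2024) gave error rates and selection consistency for a local maximizer of a penalized criterion. We replace such rates by an exact first-order theory that allows the subgroups to overlap, so that memberships need not be recoverable. We construct an estimator that is asymptotically normal for every entry of every precision matrix. It needs no initial value, no eigenvalue bounds and no knowledge of the number of subgroups. It attains the information bound of the full high-dimensional mixture whenever a moderate number of unknown variables carries almost all the information about memberships, and this condition cannot simply be deleted. We also compute the exact cost of missing memberships and the sharp constant in the signal strength needed to recover a weak edge. Polynomially many subgroups are allowed under stronger separation. The guarantees are statistical, as the first step of the estimator is an exhaustive search.

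## 1. Introduction

Networks of conditional dependence are a standard summary of high-dimensional measurements such as gene expression. In a Gaussian graphical model, the network is the support of the precision matrix. For a single population, the theory extends well beyond convergence rates. Individual entries can be estimated efficiently when $s_0\ln p=o(\sqrt n)$, where $s_0$ is the maximum degree, and this condition is essentially necessary [12,21]. The graph can be recovered without a bound on the condition number [15]. For several populations with known memberships, joint estimation [4,7] and debiased inference [3] are also available.

Less is known when memberships are latent. Hao et al. [10] bound the Frobenius error of a penalized EM-type algorithm, given a good initial value and nearly deterministic posterior memberships. A fusion penalty selects the number $K$ of subgroups in [20], and two subgroups with a common covariance are treated in [5]. The work closest to ours is Theorem 3 of Qin et al. [19]. It assumes regularity of nodewise mixture likelihoods, $Ks_0=o(n^{1/4})$, $\ln p=O(n^a)$ with $a<1/2$, and signals of larger order than $(Ks_0)^{1/2}n^{-1/4}$. It asserts that some local maximizer recovers all networks, with errors of orders
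$$\sqrt{Ks_0/n},\qquad \sqrt{K^3s_0^3/n},\qquad \sqrt{K^3s^2/n}\tag{1}$$
in the entrywise, summed maximum row-sum and summed off-diagonal Frobenius norms. Here $s$ is the largest number of edges in a network.

Recent work gives separation-dependent rates for sparse location mixtures with known covariance [18] and for location–scale mixtures in fixed dimension [17]. Normal limits have been derived for mixed linear regression [23], and for precision entries after exact recovery of all memberships [1]. To our knowledge, no efficiency theorem is available for high-dimensional precision matrices of overlapping subgroups.

In this study, we prove such a theorem, with a matching local minimax bound. It yields confidence intervals, simultaneous error bounds with an explicit constant, and a sharp recovery threshold. For fixed $K$, the admissible degree rises from $o(n^{1/4})$ to $o(\sqrt{n/\ln p})$, and the required signal falls to order $\sqrt{\ln p/n}$. We use two classical devices: minimum distance estimation [8] and Le Cam's one-step correction, which for one population is the debiasing of [12]. Our main observation is that each entry can be corrected within a low-dimensional marginal mixture without first-order loss of information.

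## 2. Methods

Let $x_1,\dots,x_n\in\mathbb R^p$ be independent with law
$$P=\sum_{k=1}^K\pi_kP_k,\qquad P_k=\mathcal N_p(\mu_k,\Omega_k^{-1}).$$
Write $\theta$ for the parameter, including $K$. Let $f_k$ be the density of $P_k$, let $\mathcal E_k$ be the edge set of $\Omega_k=(\omega_{k,j\ell})$, and let $E,E_k$ denote expectations under $P,P_k$.

For a linear function $Y$ of $x$, let $P_k^Y$ be its law in subgroup $k$ and $w_k(Y)$ the posterior probability of that subgroup given $Y$. Redundant coordinates of $Y$ are always dropped. We write $P_k^A$ when $Y=x_A$. The Hellinger distance is defined by $H^2(Q,Q')=1-\int\sqrt{dQ\,dQ'}$, and $1-H^2$ is the affinity. A *quadratic* is a polynomial of degree at most two.

For integers $s_0,m\ge1$ and $\delta\in(0,1/2]$, let $\Theta(s_0,m,\delta)$ consist of the parameters such that:

- (a) $\pi_k\ge\delta$ for all $k$;
- (b) every row of every $\Omega_k$ has at most $s_0$ nonzero off-diagonal entries;
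- (c) some *separating set* $A$ with $|A|\le m$ satisfies $H(P_k^A,P_c^A)\ge\delta$ for all $k\ne c$.

The separating set is unknown. Means and eigenvalues are unrestricted.

Fix an entry $e=(k,j,\ell)$ with $j\le\ell$, and put
$$\omega_e=\omega_{k,j\ell},\quad \sigma_e=\sqrt{\omega_{k,jj}\omega_{k,\ell\ell}},\quad z=\Omega_k(x-\mu_k),\quad h=(\omega_e-z_jz_\ell)/\pi_k .$$
For quadratics $g=(g_1,\dots,g_K)$, let $S_g=\sum_cw_c(x)g_c(x)$. Multiplying each $\pi_cf_c$ by $\exp(tg_c)$ and renormalizing gives a path with score $S_g-ES_g$, and all scores of the model arise in this way. By the Gaussian fourth-moment formula, this path changes $\omega_e$ by exactly $t\pi_kE_k(hg_k)$.

The efficient influence function is therefore the element $\varphi_e$ of $\mathcal T=\{S_g\}$ satisfying
$$E(\varphi_eS_g)=\pi_kE_k(hg_k)\quad\text{for all }g.\tag{2}$$
The information bound is $v_e=E\varphi_e^2$. Equation (2) has order $Kp^2$ unknowns. We solve its analogue in at most $2m+2$ dimensions.

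### 2.1. Computation

The inputs are $s_0,m,\delta$, a constant $\varepsilon>0$, a sample size $n_1\le n/2$, and a candidate graph $G$. The graph is complete unless stated otherwise. Let $\Theta_G$ be the subset of $\Theta(s_0,m,\delta)$ in which all networks are contained in $G$.

Call a vector *local* if it is supported on one node and at most $2s_0$ of its $G$-neighbors. A *view* is a map $Y=(x_A,u^\top x,u'^\top x)$ with $|A|\le4m$ and $u,u'$ local. Let $\mathcal B$ consist of all intersections of at most $R=\lceil4/\delta\rceil$ sets $\{q(Y)\le0\}$, where the $q$'s are quadratics in a common view. Hats denote quantities computed under the pilot $\hat\theta$.

1. **Pilot.** Let $\mathbb P_{n_1}$ be the empirical law of the first $n_1$ subjects. Choose $\hat\theta\in\Theta_G$ to minimize $\sup_{B\in\mathcal B}|\hat P(B)-\mathbb P_{n_1}(B)|$ to within $1/n_1$.

2. **Informative variables.** Let $\hat A_0$ be a separating set of $\hat\theta$. Let $\hat A_1$ maximize $\hat I(A)=\sum_c\hat E\hat w_c(x_A)^2$ over $|A|\le m$. Put $\hat A=\hat A_0\cup\hat A_1$.

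3. **Correction.** For $e=(k,j,\ell)$, take $Y=(x_{\hat A},\hat\omega_j^\top x,\hat\omega_\ell^\top x)$, where $\hat\omega_j,\hat\omega_\ell$ are columns of $\hat\Omega_k$. Find quadratics $\gamma_c$ such that $\hat\varphi_e=\sum_c\hat w_c(Y)\gamma_c(Y)$ satisfies
$$\hat E_c\big[(\hat\varphi_e-1\{c=k\}\hat h)\,q(Y)\big]=0\quad\text{for all $c$ and all quadratics }q.\tag{3}$$
Set
$$\tilde\omega_e=\hat\omega_e+\frac1{n-n_1}\sum_{i>n_1}\hat\varphi_e(x_i),\qquad \hat v_e=\hat E\hat\varphi_e^2 .$$

4. **Selection.** Let $\hat{\mathcal E}_k$ contain the off-diagonal pairs with $|\tilde\omega_e|>(2+\varepsilon)\sqrt{\hat v_e\ln p/n}$. The symmetric matrix $\check\Omega_k$ has entries $\tilde\omega_e$ on $\hat{\mathcal E}_k$ and on the diagonal, and zeros elsewhere.

Ties are broken by fixed rules. System (3) is linear with $O(Km^2)$ unknowns, and Lemma 1 below shows that it is nonsingular. The entries can be corrected in parallel. Steps 1 and 2 are not claimed to run in polynomial time.

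## 3. Statistical properties

Let $d_G$ be the maximum degree of $G$, and define
$$L=m^2+m\ln p+s_0\ln(2+d_G/s_0),\qquad r=\sqrt{L/n_1},$$
$$\eta_m=\min_{|A|\le m}\sum_cE\{w_c(x)-w_c(x_A)\}^2 .$$
We write $\|\cdot\|_\infty$ for the maximum row-sum norm and $\|\cdot\|_{F,\mathrm{off}}$ for the off-diagonal Frobenius norm. Limits are taken as $n,p\to\infty$ along arbitrary sequences of parameters and entries, so they are uniform.

**Assumption 1.** The true parameter lies in $\Theta_G$, and $\delta$ is fixed.

**Assumption 2.** $n_1/n\to0$ and $r^2=o(\sqrt{\ln p/n})$.

**Assumption 3.** $n_1/n\to0$ and $r^2=o(n^{-1/2})$.

**Assumption 4.** $\eta_m\to0$.

Assumption 1 permits any fixed amount of overlap. For fixed $m$ and complete $G$, a suitable $n_1$ meets Assumption 2 if $s_0^2\ln p=o(n)$, and meets Assumption 3 if $s_0\ln p=o(\sqrt n)$. A slowly diverging $m$ is then also allowed. The latter sparsity condition is essentially necessary. Even for $K=1$, the minimax error for one entry has order $\max(n^{-1/2},s_0\ln p/n)$ when $p\ge s_0^\nu$ for some $\nu>2$ and $s_0\ln p/n$ is small [21].

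Assumption 4 is used only for efficiency and sharp constants. Call node $j$ *common* if the $j$th row of $\Omega_c$ and the $j$th entry of $\Omega_c\mu_c$ do not depend on $c$. Assumption 4 holds in each of the following cases:

- At most $m$ nodes are not common, in which case $\eta_m=0$.
- Some $m$ variables classify a subject with error tending to zero.
- The data are the first $p$ coordinates of a fixed mixture of Gaussian sequences, and $m\to\infty$. This follows from martingale convergence.

**Theorem 1.** *Under Assumption 1, there is a constant $C$, depending only on $\delta$, with the following property. If $r\le1/C$, there is an event $\mathcal F$ of probability at least $1-\exp(-L)$, determined by the first $n_1$ subjects, on which $\hat K=K$. On $\mathcal F$, after one relabeling of the subgroups, every entry satisfies*
$$\Big|\tilde\omega_e-\omega_e-\frac1{n-n_1}\sum_{i>n_1}\{\hat\varphi_e(x_i)-E\hat\varphi_e\}\Big|\le C\sigma_er^2,\tag{4}$$
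$$\frac{\sigma_e^2}{C}\le\hat v_e\le C\sigma_e^2,\qquad \Big|\frac{\operatorname{Var}\hat\varphi_e}{\hat v_e}-1\Big|\le Cr,\qquad (E|\hat\varphi_e|^t)^{1/t}\le Ct\sigma_e\quad(t\ge2),\tag{5}$$
$$E(\hat\varphi_e-\varphi_e)^2\le C\sigma_e^2\sqrt{\eta_m+r}.\tag{6}$$
*These moments are taken with the pilot held fixed.*

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold.*

*(i) $\sqrt{n/\hat v_e}\,(\tilde\omega_e-\omega_e)\to\mathcal N(0,1)$ in distribution.*

*(ii) Under Assumption 4, $\hat v_e/v_e\to1$ in probability and*
$$\tilde\omega_e-\omega_e=\frac1n\sum_{i=1}^n\varphi_e(x_i)+o_p(\sqrt{v_e/n}).$$

*(iii) Under Assumption 4, there is a path $\theta_{n,t}$ through the true parameter that lies in $\Theta(3s_0+3m,m,\delta/2)$ for bounded $t$ and large $n$, and has the following property. For every estimator $T_n$ and every bounded continuous loss $\Lambda\ge0$ that is a nondecreasing function of the absolute error,*
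$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|t|\le M}E_{\theta_{n,t}}\Lambda\Big(\sqrt{n/v_e}\,\{T_n-\omega_e(\theta_{n,t})\}\Big)\ge E\Lambda(Z),\qquad Z\sim\mathcal N(0,1).$$
*For $T_n=\tilde\omega_e$, the standardized error converges to $\mathcal N(0,1)$ under each $\theta_{n,t}$.*

The next theorem is the counterpart of Theorem 3 of [19]. Define the standardized signal $t_e=|\omega_e|\sqrt{n/(v_e\ln p)}$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(i) With probability tending to one,*
$$|\tilde\omega_e-\omega_e|\le(2+\varepsilon)\sqrt{\hat v_e\ln p/n}\quad\text{for all }e.$$
*If the diagonals of the $\Omega_k$ are bounded, the entrywise error of the $\check\Omega_k$ is $O_p(\sqrt{\ln p/n})$, and $\sum_k\|\check\Omega_k-\Omega_k\|_\infty=O_p(s_0\sqrt{\ln p/n})$.*

*(ii) Let Assumption 4 hold, and fix $k$ and $\beta\ge0$. Suppose that at most $p^\beta$ edges of network $k$ have $t_e<4+3\varepsilon$, and that these edges have $t_e\ge2+\sqrt{2\beta}+3\varepsilon$. Then $\Pr(\hat{\mathcal E}_k=\mathcal E_k)\to1$.*

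*(iii) Suppose that every edge has $|\omega_e|\ge C_1\sigma_e\sqrt{\ln p/n}$, with $C_1=C_1(\delta,\varepsilon)$ large enough. Then all networks are recovered with probability tending to one.*

*Run the procedure a second time with $G=\bigcup_k\hat{\mathcal E}_k$, and let $L_0=m^2+m\ln p+s_0$. If $L_0/n_1=o(n^{-1/2})$, then Theorem 2(i)–(ii) applies to the second run, and for bounded diagonals*
$$\sum_k\|\check\Omega_k-\Omega_k\|_{F,\mathrm{off}}=O_p(\sqrt{s/n}).$$
*If the eigenvalues of the $\Omega_k$ are bounded above, the pilot computed with this $G$ from $\lfloor n/2\rfloor$ subjects satisfies $\sum_k\|\hat\Omega_k-\Omega_k\|_\infty=O_p(\sqrt{s_0L_0/n})$.*

Let $w=(w_1,\dots,w_K)^\top$ and $J=E\{w(x)w(x)^\top\}$.

**Theorem 4.** *(i) If nodes $j$ and $\ell$ are common, then*
$$\varphi_e=\{J^{-1}w(x)\}_k(\omega_e-z_jz_\ell),\qquad v_e=(J^{-1})_{kk}(\sigma_e^2+\omega_e^2).$$
*Moreover, $(J^{-1})_{kk}\ge\pi_{\min}/\{4H^2(P_k,P_c)\}$ for every $c\ne k$, where $\pi_{\min}$ is the smallest weight.*

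*(ii) Fix a mixture of distinct Gaussians on $\mathbb R^d$, an index $k$ and $\varepsilon\in(0,1)$, and let $\ln p=o(n)$. For some fixed $\delta$, there is a family in $\Theta(d,d+2,\delta)$ with this marginal and with $\eta_{d+2}=0$ such that:*

- *network $k$ has one edge with $t_e\to2-\varepsilon$, and all its other edges have $t_e\to\infty$;*
- *every estimator of $\mathcal E_k$ has worst-case error probability at least $\varepsilon/2$ for large $n$.*

Thus the constant $2$ in Theorem 3(ii) is sharp at $\beta=0$, for every fixed pattern of overlap.

**Theorem 5.** *There are absolute constants $\alpha_0,C_0>0$ with the following property. Allow $\delta$ to vary with $n$, and replace the inequality in (c) by $1-H^2(P_k^A,P_c^A)\le\alpha_0\delta^5$. Then Theorem 1 holds with $C=\delta^{-C_0}$, and on $\mathcal F$,*
$$\hat v_e=\{1+O(\delta^2+\delta^{-C_0}r)\}(\sigma_e^2+\omega_e^2)/\pi_k .\tag{7}$$

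*In particular, suppose that $\delta\asymp1/K$, $K\le p$, $m$ is fixed and the diagonals are bounded. Let $s_0=o(n^{1/4})$, $\ln p=O(n^a)$ with $a<1/2$, and $K=O(n^b)$ for a small enough $b=b(a)>0$. With $n_1=\lceil n/\ln n\rceil$ and $\varepsilon=1$, the entrywise and summed row-sum errors are $O_p(\sqrt{K\ln p/n})$ and $O_p(\sqrt{K^3s_0^2\ln p/n})$.*

*If every edge also has $|\omega_e|\ge C_1\sigma_e\sqrt{K\ln p/n}$ with $C_1$ large, all networks are recovered with probability tending to one. The second run then satisfies Theorem 2(i) and has summed off-diagonal Frobenius error $O_p(\sqrt{K^3s/n})$.*

The proofs are given in Section 5.

**Remark 1.** For fixed $\delta$ and $m$, Theorem 3(iii) covers the whole range of $(s_0,p)$ in [19]. It lowers the Frobenius bound from $s/\sqrt n$ to $\sqrt{s/n}$ and gives the row-sum bound $\sqrt{s_0(s_0+\ln p)/n}$. Conditions (a) and (c) take the place of the likelihood regularity assumed in [19].

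The first two bounds in (1) need a logarithmic factor as printed. To see this, take $K=1$, a unit diagonal and a single edge. A local maximizer with the correct graph estimates each isolated diagonal entry by an inverse sample variance. The largest of these $p-2$ independent errors has order $\sqrt{\ln p/n}$.

**Remark 2.** With observed memberships, the information bound is $(\sigma_e^2+\omega_e^2)/\pi_k$. Between common nodes, missing memberships therefore inflate the variance by exactly $\pi_k(J^{-1})_{kk}$. For $K=2$, we have $(J^{-1})_{11}=1+\pi_2^2/\operatorname{Var}w_1(x)$. The variance diverges as two subgroups merge, so a root-$n$ theory requires some Hellinger separation.

Since $J\mathbf 1=\pi$, we also have $\sum_k\pi_k\varphi_{(k,j,\ell)}=\omega_e-z_jz_\ell$. Hence the $\pi$-weighted average of the $K$ estimates is as accurate as in a homogeneous sample.

**Remark 3.** Assumption 4 cannot be deleted from Theorem 2(ii), whatever estimator is used. Differences spread thinly over very many variables can reduce $v_e$ while remaining undetectable. An example is proved at the end of Section 5.

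## 4. Discussion

We have shown that efficient inference for subgroup-specific networks does not require recovering the memberships. It suffices to approximate their posterior probabilities within a small marginal mixture, which can be selected from the data.

Several limitations remain. The pilot requires exhaustive optimization and valid choices of $s_0$, $m$ and $\delta$, and we report no numerical experiments. However, the proofs use only the accuracy bound (9) below, so any faster pilot in $\Theta_G$ with that accuracy inherits the results. The efficiency bound concerns unknown graphs, and known zeros may permit smaller variances.

Under arbitrary overlap, our remainder constants come from a compactness argument and are not explicit. Exponential dependence on $K$ is in general unavoidable for overlapping mixtures [16]. Theorem 5 allows polynomial growth of $K$, but we do not claim the full range $b<1/4$ stated in [19].

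## 5. Technical details

Write $\|\cdot\|_Q$ for the $L^2(Q)$ norm. The constant $C$ may change from line to line. We use four facts about a nondegenerate Gaussian law $Q$ and a quadratic $g$, all valid in every dimension.

**(G1)** $\|g\|_{L^t(Q)}\le(t-1)\|g\|_Q$ for $t\ge2$. This is hypercontractivity [13, Chapter 5].

**(G2)** $Q(|g|\le u\|g\|_Q)\le C\sqrt u$ for $g\ne0$ and $u>0$. This is the Carbery–Wright inequality [6].

**(G3)** If $\|g\|_Q\le1/12$, then $\|\exp(g)-1-g\|_Q\le C\|g\|_Q^2$. This follows by summing the bounds $\|g^t\|_Q/t!\le(2t\|g\|_Q)^t/t!$ over $t\ge2$.

**(G4)** Let $Q'$ be Gaussian with affinity at least $\alpha>0$ to $Q$. Put $q=\ln(dQ'/dQ)$ and $H=H(Q,Q')$. With constants depending only on $\alpha$,
$$\|q\|_Q\asymp\operatorname{sd}_Q(q)\asymp H,\qquad \|g\|_{Q'}\asymp\|g\|_Q .$$
For linear forms $U,V$, the means of $U$ under the two laws differ by at most $CH\operatorname{sd}_Q(U)$. Their covariances differ by at most $CH\operatorname{sd}_Q(U)\operatorname{sd}_Q(V)$.

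To verify (G4), change coordinates so that $Q=\mathcal N(0,I)$ and $Q'=\mathcal N(\nu,\operatorname{diag}\lambda)$. The affinity is
$$\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\exp\Big\{-\frac{\nu_i^2}{4(1+\lambda_i)}\Big\}.$$
Hence $\lambda_i\asymp1$ and $H^2\asymp\sum_i\{(\lambda_i-1)^2+\nu_i^2\}$. The claims follow from this, Cauchy–Schwarz, and the identity
$$\|g_0+u^\top x+x^\top Mx-\operatorname{tr}M\|_Q^2=g_0^2+\|u\|_2^2+2\|M\|_F^2$$
for symmetric $M$.

For a signed measure $\nu$, let $D_N(\nu)$ be the supremum of $|\nu(B)|$ over intersections of at most $N$ sets $\{q\le0\}$ with $q$ quadratic. The next two lemmas are dimension-free forms of first-order identifiability [11]. A dimension-free Hölder bound for mixture components appears in [2]. We borrow the restriction of polynomials to a random circle from [14], and use the classical Borel argument for independence of exponentials.

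**Lemma 1.** *Let $P_1,\dots,P_N$ be nondegenerate Gaussian laws in any dimension, with pairwise Hellinger distances at least $\delta$. For all quadratics $g_k$,*
$$\max_k\|g_k\|_{P_k}\le C(N,\delta)\,D_{2N}\Big(\sum_kg_kP_k\Big).$$

**Proof.** Otherwise there is a sequence of instances with $\max_k\|g_k\|_{P_k}=\|g_1\|_{P_1}=1$ and $D_{2N}\to0$. We suppress the sequence index and pass to subsequences freely. Let $\mathcal I$ contain those $k$ whose affinity to $P_1$ stays bounded away from zero. The remaining affinities tend to zero.

For $k\in\mathcal I$, put $q_k=\ln(dP_k/dP_1)$. By (G4), the vector $T=(q_k,g_k)_{k\in\mathcal I}$ is bounded in $L^2(P_c)$ for every $c\in\mathcal I$. In particular, $P_k(B)\le C/t^2+\exp(t)P_1(B)$ for all $t>0$, so $P_k$ is contiguous to $P_1$.

For distinct $k,c\in\mathcal I$, Jensen's inequality bounds the affinity $E_c\exp\{(q_k-q_c)/2\}$ away from zero. Two applications of (G4) then show that $\operatorname{sd}_{P_1}(q_k-q_c)$ is bounded away from zero.

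*Removing distant components.* Let $B_0=\bigcap_{k\notin\mathcal I}\{f_k\le f_1\}$. Since $\int\min(f_k,f_1)$ is at most the affinity, $P_k(B_0)\to0$ for $k\notin\mathcal I$, and $P_1(B_0)\to1$. By contiguity, $P_k(B_0)\to1$ for all $k\in\mathcal I$.

Put $\Psi(T)=\sum_{k\in\mathcal I}g_k\exp(q_k)$. Testing on the sets $B_0\cap\{T\le t\}$, with coordinatewise inequality, and applying Cauchy–Schwarz gives
$$\sup_t|E_1[\Psi(T)1\{T\le t\}]|\to0.$$
Every smooth compactly supported function $\chi$ is an integral of orthant indicators against its mixed derivative. Thus $E_1[\chi(T)\Psi(T)]\to0$. Let $T_\infty$ be a weak limit of $T$ under $P_1$. Then $E[\chi(T_\infty)\Psi(T_\infty)]=0$ for all such $\chi$, so $\Psi(T_\infty)=0$ almost surely.

*Restricting to a circle.* Take $P_1=\mathcal N(0,I)$, and let $X(t)=X'\cos t+X''\sin t$ with $X',X''$ independent draws from $P_1$. Each $X(t)$ has law $P_1$. The functions $q_k(X(t))$ and $g_k(X(t))$ are trigonometric polynomials of degree at most two. Their coefficients are fixed linear combinations of five function values, so they are bounded in $L^2$.

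These functions therefore converge jointly in law to random trigonometric polynomials $Q_k,G_k$. For each $t$, the limiting vector has the law of $T_\infty$. By continuity, almost surely
$$\sum_{k\in\mathcal I}G_k(t)\exp\{Q_k(t)\}=0\quad\text{for all }t.$$
Apply (G2) to $g_1(X')$ and to $(q_k-q_c)(X')-(q_k-q_c)(X'')$, whose norms are bounded away from zero. The portmanteau theorem shows that, almost surely, $G_1\not\equiv0$ and $Q_k-Q_c$ is nonconstant for all $k\ne c$.

*Independence of exponentials.* Substitute $\zeta=\exp(\mathrm it)$ and continue analytically to $\mathbb C\setminus\{0\}$. We obtain a nontrivial relation $\sum_kF_k\exp(Q_k)=0$, where the $F_k$ are rational and the $Q_k$ are Laurent polynomials with nonconstant differences.

Take such a relation with the fewest nonzero terms. It has at least two. Divide by one term and differentiate. The resulting relation is shorter, so each of its terms vanishes. Hence $\exp(Q_k-Q_c)$ is rational for some $k\ne c$. This is impossible, because it has an essential singularity at $0$ or $\infty$. ∎

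Since $D_{2K}(\sum_c\pi_cg_cP_c)\le E|S_g|$, Lemma 1 gives
$$\max_c\|g_c\|_{P_c}\le C\|S_g\|_P\tag{8}$$
for every Gaussian mixture whose weights and pairwise distances are at least $\delta$. In particular, $J$ and system (3) are nonsingular.

**Lemma 2.** *Let $P=\sum_{k\le K}\pi_kP_k$ and $P'=\sum_{k\le K'}\pi'_kP'_k$ be Gaussian mixtures, each with weights and pairwise distances at least $\delta$. Put $D=D_R(P'-P)$. There is $C=C(\delta)$ such that, if $D\le1/C$, then $K=K'$ and, after relabeling,*
$$|\pi_k'-\pi_k|+H(P_k',P_k)\le CD\quad\text{for all }k.$$

**Proof.** Otherwise take counterexamples with $C\to\infty$, so that $D\to0$. Along a subsequence, $K$ and $K'$ are constant and all distances between components converge. Group together the components whose distance tends to zero. Each group contains at most one component of each mixture.

Replacing each component by a representative of its group changes $P'-P$ by $o(1)$ in total variation. The representatives remain separated. Lemma 1, applied with constant polynomials, shows that the net weight of each group tends to zero. Each group thus contains exactly one component of each mixture.

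It follows that $K=K'$. After relabeling, (G4) shows that $g_k=\ln(\pi_k'f_k'/\pi_kf_k)$ satisfies $\Gamma:=\max_k\|g_k\|_{P_k}\to0$. Since $P'-P=\sum_k\pi_k\{\exp(g_k)-1\}P_k$, Lemma 1 and (G3) give
$$D\ge\delta\Gamma/C(K,\delta)-O(\Gamma^2).$$
Thus $\Gamma=O(D)$. By (G3) and (G4), $|\pi'_k-\pi_k|+H(P'_k,P_k)=O(\Gamma)$, which is a contradiction. ∎

**Proof of Theorem 1.**

*Step 1: the pilot.* Fix $A$ and the supports of $u,u'$. The corresponding sets in $\mathcal B$ are defined by $R$ polynomial inequalities of degree at most three in $N=O(Rm^2+s_0)$ parameters. Such a class has VC dimension $V\le2N\log_2(24\mathrm eR)$ [9]. Its uniform empirical deviation has mean at most $C\sqrt{V/n_1}$, and exceeds that mean by $\sqrt{t/n_1}$ with probability at most $\exp(-2t)$ [8].

There are at most $\exp(CL)$ choices of $A$ and the supports. Hence $\sup_{\mathcal B}|\mathbb P_{n_1}-P|\le Cr$ on an event $\mathcal F$ of the stated probability. On this event, $\sup_{\mathcal B}|\hat P-P|\le Cr$ as well.

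Let $A_0$ be a true separating set. Given a view with $|A|\le2m$, adjoin the coordinates in $A_0\cup\hat A_0$. Both mixtures are separated on the enlarged view, so Lemma 2 applies. The matching is the same for all views, because on $x_{A_0}$ a pilot component can be within $Cr$ of only one true component. Marginalizing gives $\hat K=K$ and
$$|\hat\pi_c-\pi_c|+H(\hat P_c^Y,P_c^Y)\le Cr\quad\text{for all $c$ and all views with }|A|\le2m.\tag{9}$$

By (G4), $\pi_c\,dP_c^Y=\exp(\rho_c)\hat\pi_c\,d\hat P_c^Y$ for quadratics $\rho_c$ with $\|\rho_c\|_{\hat P_c}\le Cr$. Since $dP^Y/d\hat P^Y=\sum_c\hat w_c\exp(\rho_c)$, Jensen's inequality and (G3) yield
$$\|dP^Y/d\hat P^Y-1\|_{\hat P}\le Cr.\tag{10}$$

*Step 2: columns of the precision matrix.* Fix $e$, and write $\sigma=\sigma_e$, $\Sigma=\Omega_k^{-1}$ and $|u|_\Sigma^2=u^\top\Sigma u$. For local $u,u'$, (9) and (G4) give
$$|u^\top(\hat\Sigma-\Sigma)u'|\le Cr|u|_\Sigma|u'|_\Sigma,\qquad |u^\top(\hat\mu_k-\mu_k)|\le Cr|u|_\Sigma .$$
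The column error $\Delta_j=\hat\omega_j-\omega_j$ is local and satisfies $\Sigma\Delta_j=(\Sigma-\hat\Sigma)\hat\omega_j$. Therefore
$$|\Delta_j|_\Sigma^2\le Cr|\Delta_j|_\Sigma\big(|\Delta_j|_\Sigma+\sqrt{\omega_{k,jj}}\big).$$
It follows that
$$|\Delta_j|_\Sigma+\|\hat z_j-z_j\|_{P_k}\le Cr\sqrt{\omega_{k,jj}},\qquad |\hat\omega_e-\omega_e|=|\Delta_j^\top\Sigma\omega_\ell|\le Cr\sigma.\tag{11}$$
In particular, $\hat\sigma_e\asymp\sigma$ and, by (G1), $\|\hat h-h\|_{P_k}\le Cr\sigma$.

Direct expansion gives
$$E_k(\hat z_j\hat z_\ell)=2\hat\omega_e-\omega_e+\Delta_j^\top\Sigma\Delta_\ell+E_k\hat z_j\,E_k\hat z_\ell .$$
The last two terms are $O(r^2\sigma)$, and $\pi_k/\hat\pi_k=1+O(r)$. Hence
$$\pi_kE_k\hat h=\omega_e-\hat\omega_e+O(r^2\sigma).\tag{12}$$

*Step 3: moments.* From now on, $Y$ is the view in (3). That equation gives
$$\hat v_e=\hat\pi_k\hat E_k(\hat h\gamma_k)\le C\sigma\|\gamma_k\|_{\hat P_k}.$$
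Applying (8) to $\hat P^Y$, we obtain $\hat v_e\le C\sigma^2$ and $\max_c\|\gamma_c\|_{\hat P_c}\le C\sigma$. Taking $c=k$ and $q=\hat h$ in (3), Cauchy–Schwarz gives
$$\hat v_e\ge\hat\pi_k\hat E_k\hat h^2=(\hat\sigma_e^2+\hat\omega_e^2)/\hat\pi_k.\tag{13}$$
The same argument applied to (2) gives $v_e\asymp\sigma^2$.

By Jensen's inequality and (G1),
$$\hat E|\hat\varphi_e|^t\le\sum_c\hat\pi_c\hat E_c|\gamma_c|^t\le(Ct\sigma)^t.$$
Cauchy–Schwarz and (10) transfer this bound to $P$. They also give $|E\hat\varphi_e^2-\hat v_e|\le Cr\sigma^2$ and, since $\hat E\hat\varphi_e=0$, $|E\hat\varphi_e|\le Cr\sigma$. This proves (5).

*Step 4: bias.* Put $\psi_c=\hat\varphi_e-1\{c=k\}\hat h$, so that $\|\psi_c\|_{L^4(\hat P_c)}\le C\sigma$. By (3), $\psi_c$ is orthogonal to $1+\rho_c$ under $\hat P_c$. Thus (G3) gives
$$E\hat\varphi_e-\pi_kE_k\hat h=\sum_c\hat\pi_c\hat E_c\big[\psi_c\{\exp(\rho_c)-1-\rho_c\}\big]=O(r^2\sigma).$$
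Together with (12), this proves (4).

*Step 5: comparison with the full model.* Let $\Pi$ be the orthogonal projection onto $\mathcal T$ in $L^2(P)$. For quadratics $g_c$ on $\mathbb R^p$, the function $\bar g_c=E_c(g_c\mid Y)$ is a quadratic in $Y$. By (G4), $\|\bar g_c\|_{\hat P_c}\le C\|g_c\|_{P_c}$. Equations (2) and (3) give
$$E\{(\hat\varphi_e-\varphi_e)S_g\}=\sum_c\hat\pi_c\hat E_c\big[\psi_c\bar g_c\{\exp(\rho_c)-1\}\big]+\pi_kE_k\{(\hat h-h)g_k\}.$$
By Hölder's inequality, (G1) and (8), its absolute value is at most $Cr\sigma\|S_g\|_P$. Therefore
$$\|\Pi\hat\varphi_e-\varphi_e\|_P\le Cr\sigma.\tag{14}$$

It remains to show that $\hat\varphi_e$ is close to $\mathcal T$. Let $I(A)=\sum_cEw_c(x_A)^2$. The map $u\mapsto\sum_cu_c^2/\sum_cu_c$ is $2$-Lipschitz in $\ell_1$ on the positive orthant. Applying it to the weighted marginal densities, (9) gives $|\hat I(A)-I(A)|\le Cr$ for all $|A|\le m$. Thus $\hat A_1$ maximizes $I$ to within $Cr$.

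Posterior probabilities given subvectors are conditional expectations of $w(x)$, and $Y$ contains $x_{\hat A_1}$. By Pythagoras' theorem,
$$\sum_cE\{w_c(x)-w_c(Y)\}^2\le I(\{1,\dots,p\})-I(\hat A_1)\le\eta_m+Cr.$$
If $u_c,\hat u_c$ denote the weighted component densities of $Y$, then
$$|\hat w_c(Y)-w_c(Y)|\sum_{c'}u_{c'}\le2\sum_{c'}|\hat u_{c'}-u_{c'}|.$$
Hence $E|\hat w_c(Y)-w_c(Y)|\le Cr$, and so $E\{\hat w_c(Y)-w_c(x)\}^2\le C(\eta_m+r)$.

Abbreviate $\hat w_c=\hat w_c(Y)$ and $w_c=w_c(x)$. By (10), (G1) and (G4), $E\{(\hat w_c+w_c)\gamma_c^4\}\le C\sigma^4$. Cauchy–Schwarz then gives
$$E\{(\hat w_c-w_c)^2\gamma_c^2\}\le\|\hat w_c-w_c\|_P\,\big[E\{(\hat w_c+w_c)\gamma_c^4\}\big]^{1/2}\le C\sigma^2\sqrt{\eta_m+r}.$$
Thus $S_\gamma=\sum_cw_c(x)\gamma_c(Y)\in\mathcal T$ satisfies
$$\|\hat\varphi_e-\Pi\hat\varphi_e\|_P^2\le\|\hat\varphi_e-S_\gamma\|_P^2\le C\sigma^2\sqrt{\eta_m+r}.\tag{15}$$
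Combining (14) and (15) proves (6). ∎

**Proof of Theorem 2.** Condition on the pilot sample within $\mathcal F$. Part (i) follows from (4), (5) and the Berry–Esseen theorem.

For (ii), (6) gives $\hat v_e/v_e\to1$ uniformly in $e$ on $\mathcal F$. By Chebyshev's inequality, it also allows us to replace $\hat\varphi_e-E\hat\varphi_e$ by $\varphi_e$ in (4). Restoring the first $n_1$ observations changes the average by $O_p(\sigma_e\sqrt{n_1}/n)=o_p(\sigma_e/\sqrt n)$.

For (iii), apply Steps 3–5 of the preceding proof with the truth as pilot, so that (9) holds with $r=0$. This gives quadratics $\gamma_c$ with
$$\|\gamma_c\|_{P_c}\le C\sigma_e,\qquad ES_\gamma=0,\qquad ES_\gamma^4\le C\sigma_e^4,\qquad \|S_\gamma-\varphi_e\|_P=o(\sigma_e).$$
Define $\theta_{n,t}$ by multiplying $\pi_cf_c$ by $\exp(t\gamma_c/\sqrt{nv_e})$ and renormalizing. For bounded $t$ and large $n$, (G3) shows that the components are integrable, hence Gaussian. Their weights and Hellinger distances change by $O(n^{-1/2})$. The $\gamma_c$ involve at most $2m+2s_0+2$ coordinates, so the path lies in the stated class.

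By (G3), the likelihood ratio of one observation is $1+tS_\gamma/\sqrt{nv_e}$ plus a centered term of $L^2(P)$ norm $O(1/n)$. The sample log-likelihood ratio is therefore
$$\frac{t}{\sqrt{nv_e}}\sum_{i=1}^n\varphi_e(x_i)-\frac{t^2}2+o_p(1).$$
By (2),
$$\omega_e(\theta_{n,t})-\omega_e=\frac{tE(\varphi_eS_\gamma)}{\sqrt{nv_e}}=t\sqrt{v_e/n}\,\{1+o(1)\}.$$
The path is thus locally asymptotically normal with unit information, and the standardized target is $t$. The Hájek–Le Cam minimax theorem for such sequences [22, Section 3.11] gives the lower bound. The last assertion follows from (ii) and Le Cam's third lemma. ∎

**Proof of Theorem 3.** Since $r^2\ge\ln p/n$, Assumption 2 implies $\ln p=o(n)$ and $r\to0$. By (5), the centered and standardized version $W$ of $\hat\varphi_e$ satisfies
$$E\exp(\lambda W)\le\exp(\lambda^2/2+C|\lambda|^3)\quad\text{for }|\lambda|\le1/C.$$
For fixed $u>0$, Chernoff's bound and (4) give, uniformly in $e$ on $\mathcal F$,
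$$\Pr\Big\{|\tilde\omega_e-\omega_e|>u\sqrt{\hat v_e\ln p/n}\ \Big|\ \hat\theta\Big\}\le2p^{-u^2/2+o(1)}.\tag{16}$$

Take $u=2+\varepsilon$ and sum over at most $Kp^2$ entries. This proves the simultaneous bound in (i). On that event no false edge is selected, and thresholding at most doubles the error bound. The matrix bounds in (i) follow.

For (ii), recall that $\hat v_e/v_e\to1$ uniformly. By (i), all edges with $t_e\ge4+3\varepsilon$ are selected. For the remaining edges, use (16) with $u=\sqrt{2\beta}+\varepsilon$ and sum over at most $p^\beta$ terms.

In (iii), recovery follows from (i) and $\hat v_e\le C\sigma_e^2$. With probability tending to one, the second run therefore equals the run that uses the nonrandom graph $\bigcup_k\mathcal E_k$. This graph has degree at most $s_0/\delta$, so $L\le CL_0$. Theorems 1 and 2 and the recovery statement apply to that run.

By (4) and (5), each entry has conditional mean squared error $O(1/n)$ on $\mathcal F$. Markov's inequality gives the Frobenius bound. Finally, (11) gives
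$$\|\Delta_j\|_1\le\sqrt{(2s_0+1)\lambda_{\max}(\Omega_k)}\,|\Delta_j|_\Sigma=O(\sqrt{s_0}\,r),$$
which is the bound for the pilot. ∎

**Proof of Theorem 4.** (i) Let $B=\{j,\ell\}$ and $\xi=\omega_e-z_jz_\ell$. The vector $z_B$ is the same function of $x$ in every subgroup. In each subgroup it has the same centered Gaussian law and is independent of $x_{B^c}$. Moreover, $w(x)$ depends only on $x_{B^c}$.

Any quadratic $q$ can be written as a quadratic in $(z_B,x_{B^c})$. Since $\xi$ is orthogonal to affine functions of $z_B$, the conditional mean $E(\xi q\mid x_{B^c})$ is the constant $E_k(\xi q)$. Consequently,
$$E[(J^{-1}w)_k\,\xi\,w_c\,q]=(J^{-1}J)_{kc}\,E_k(\xi q).$$
Thus $(J^{-1}w)_k\xi\in\mathcal T$ solves (2). Its variance is $(J^{-1})_{kk}(\sigma_e^2+\omega_e^2)$.

Now let $u$ have entries $u_k=1/\pi_k$ and $u_c=-1/\pi_c$, with zeros elsewhere. Then
$$u^\top Ju=\int\frac{(f_k-f_c)^2}{\sum_{c'}\pi_{c'}f_{c'}}\le\frac{4H^2(P_k,P_c)}{\pi_{\min}}.$$
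The last claim follows from $(J^{-1})_{kk}\ge u_k^2/(u^\top Ju)$.

(ii) Append $p-d$ independent standard normal coordinates to the given mixture, and call the result $P^0$. Let $V=(J^{-1})_{kk}$ under $P^0$, and let $u$ be the $k$th column of $J^{-1}$ divided by $V$. Then $u_k=1$ and $u^\top Ju=1/V$.

Put $\kappa=(2-\varepsilon)\sqrt{V\ln p/n}$. For $d<j<\ell\le p$, define $P^{j\ell}$ by setting $\omega_{c,j\ell}=\omega_{c,\ell j}=\kappa u_c$ for every $c$. Only $d+2$ coordinates differ from independent noise. Thus $\eta_{d+2}=0$, and (2) reduces to a fixed-dimensional system that is continuous in $\kappa$ and nonsingular at $\kappa=0$. By (i), the added edge has $v_e\to V$ and $t_e\to2-\varepsilon$. The original edges have $t_e\to\infty$.

The likelihood ratio is
$$\sum_cw_c\sqrt{1-\kappa^2u_c^2}\,\exp(-\kappa u_cx_jx_\ell)=1-\kappa(u^\top w)x_jx_\ell+O(\kappa^2)$$
in $L^3(P^0)$. Since $(1+y)\ln(1+y)\le y+y^2/2+C|y|^3$ for $y\ge-1$,
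$$n\,\mathrm{KL}(P^{j\ell}\,\|\,P^0)\le\{1+o(1)\}\frac{n\kappa^2}{2V}=\{1+o(1)\}\frac{(2-\varepsilon)^2}{2}\ln p .$$
These $\binom{p-d}2$ models have distinct $k$th networks. By Fano's inequality, the worst-case error probability is at least $1-(2-\varepsilon)^2/4-o(1)$, which eventually exceeds $\varepsilon/2$. ∎

**Proof of Theorem 5.** We first prove Lemmas 1 and 2 with polynomial constants. Let $\tau=\alpha_0\delta^5$ and $U_k=\bigcap_c\{f_c\le f_k\}$. Then $P_k(U_k)\ge1-K\tau$, and $P_c(U_k)\le\tau$ for $c\ne k$.

Let $k$ maximize $\|g_k\|_{P_k}$. By (G2), $E_k|g_k|\ge\|g_k\|_{P_k}/C$. Testing on $U_k\cap\{\pm g_k\le0\}$ therefore gives
$$2D_{2K}\Big(\sum_cg_cP_c\Big)\ge\big(1/C-\sqrt{K\tau}-K\sqrt\tau\big)\|g_k\|_{P_k}.$$
As $K\le1/\delta$, Lemma 1 holds with an absolute constant when $\alpha_0$ is small.

For Lemma 2, suppose that $D\le\tau$, and define the sets $U'_c$ from $P'$. For each $k$, some $U=U_k\cap U'_c$ has $P_k(U)\ge\delta/2$. Let $g=\ln(\pi'_cf'_c/\pi_kf_k)$. Testing on $U\cap\{\pm g\le0\}$ gives
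$$\pi_kE_k\{|\exp(g)-1|1_U\}\le2(D+2\tau)\le6\tau .$$
Markov's inequality yields $P_k(|g|\le48\alpha_0\delta^3)\ge\delta/4$. By (G2), $\|g\|_{P_k}\le C\alpha_0\delta$.

Thus $P'_c$ is close to $P_k$, and separation makes the matching injective. By symmetry, $K=K'$. The last step of Lemma 2 now reads $D\ge\delta\Gamma/C-C\Gamma^2$ with $\Gamma\le C\alpha_0\delta$. For small $\alpha_0$, this gives $\Gamma\le CD/\delta$.

Every other constant in the proof of Theorem 1 arises from the VC bound, sums over $K\le1/\delta$ terms, division by weights, or (G1)–(G4) with absolute constants. Hence $C\le\delta^{-C_0}$.

To prove (7), work under $\hat P^Y$ and omit hats. The affinity bound gives $E_c(1-w_c)\le\tau/\delta$. By Cauchy–Schwarz and (G1),
$$\begin{aligned}\|S_\gamma\|_P^2&=\sum_c\pi_c\|\gamma_c\|_{P_c}^2-\sum_{c<c'}E\{w_cw_{c'}(\gamma_c-\gamma_{c'})^2\}\\&\ge\big(1-18\sqrt{\tau/\delta}\big)\sum_c\pi_c\|\gamma_c\|_{P_c}^2 .\end{aligned}$$
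Since $\|S_\gamma\|_P^2=\pi_kE_k(h\gamma_k)$, Cauchy–Schwarz reverses (13) up to a factor $1+O(\delta^2)$. Now (9) and (11) give (7).

Under the stated growth conditions, the following quantities are bounded by negative powers of $n$ that depend only on $a$: $\sqrt{\ln p/n}$, the first-run value of $r^2\sqrt{n/\ln p}$, and the second-run value of $\sqrt n\,r^2$. For small $b$, they absorb all powers of $1/\delta$ in the proofs of Theorem 2(i) and (16). The union bound holds with $u=3$, since $Kp^2\le p^3$. The remaining claims follow as in Theorem 3, now with $\hat v_e=O(K\sigma_e^2)$. ∎

**Proof of Remark 3.** Take $m=1$ and two equally weighted subgroups with identity covariances and means $\pm(1,0,0,\nu)$, where
$$\nu\in\big\{\pm\sqrt{M/(p-3)}\big\}^{p-3},\qquad M=\ln n,\qquad p=n^3 .$$
Assumptions 1 and 3 hold for suitable $\delta$ and $n_1$. For $e=(1,2,3)$, Theorem 4(i) gives $v_e\to2$ for every choice of signs. In the model with $\nu=0$, the bound is a constant $v^0>2$.

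The path of Theorem 2(iii) for $\nu=0$ changes only the first three coordinates. Use the same path for every $\nu$. At any point of it, let $\mathcal L_\nu$ be the one-observation likelihood ratio relative to $\nu=0$. Then
$$E(\mathcal L_\nu\mathcal L_{\nu'})=\sum_{c,c'}E(w_cw_{c'})\exp\{(-1)^{c+c'}\nu^\top\nu'\}\le\exp|\nu^\top\nu'|.$$
Average the sample law over uniform signs. Its $\chi^2$ divergence from the law at $\nu=0$ is at most $E\exp(n|\nu^\top\nu'|)-1$. This tends to zero, because $n\nu^\top\nu'$ is sub-Gaussian with variance proxy $n^2M^2/(p-3)\to0$.

For bounded losses, the local minimax bound with variance $v^0>2$ therefore also applies to this family. No estimator can attain $v_e$ uniformly over it. ∎
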